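# On the upper tail problem for regular hypergraphs at all sparse densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $r\ge3$ and a connected regular $r$-uniform hypergraph $H$ of degree at least two. We find the first order asymptotics of the log-probability that the number of copies of $H$ in the binomial random hypergraph exceeds its mean by a fixed factor. The result holds for all densities $p\to0$ at which the mean tends to infinity.

Below a threshold determined by $H$, the rate is explicit: it is the cheapest combination of a Poisson fluctuation and a planted clique. This threshold is best possible. Above it, the rate is the value of a deterministic variational problem. We solve that problem for cliques and, outside two critical windows, for the alternating faces of an octahedron. These are the two cases that Liu and Zhao treated for slowly decaying $p$.

## 1. Introduction

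### 1.1. The upper tail problem in random graphs

How unlikely is it that a random graph contains $1+\delta$ times the expected number of copies of a fixed graph? The usual approach has two steps. The first reduces the question to a variational problem, following Chatterjee and Varadhan [6] and Chatterjee and Dembo [5]. The second solves that problem, as was done for sparse graphs in [18, 4].

For connected $\Delta$-regular graphs, Harel, Mousset and Samotij [14] and Basak and Basu [1] covered nearly all sparse densities. The tail is Poisson just above the appearance threshold. It is then governed by a planted clique, and once $p\gg n^{-1/\Delta}$, by the cheaper of a clique and a hub. Both papers anticipate that the first two mechanisms coexist in the window between their ranges. For irregular graphs below $n^{-1/\Delta}$, Cohen Antonir, Harel, Mousset and Samotij [7] showed that the variational problem needs an entropy term, which counts the possible locations of the planted graph.

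### 1.2. Random hypergraphs

Let $H$ be a connected $\Delta$-regular $r$-graph with $v$ vertices and $|H|$ edges. Let $X$ count its copies in the binomial random $r$-graph $\mathbf G=G^{(r)}_{n,p}$. Write
$$\mu=\mathbb EX,\qquad m=n^rp^\Delta,\qquad L=\log(1/p),$$
$$R(\delta)=-\log\mathbb P\big(X\ge(1+\delta)\mu\big),\qquad \kappa=\frac{r!\,R(\delta)}{mL}.$$
The mean $\mu$ tends to infinity exactly when $p\gg n^{-r/\Delta}$.

Liu and Zhao [17] determined $\lim\kappa$ in two cases, assuming $n^{-1/(6|H|)}\log n<p\ll1$. One is the clique $K_k^{(r)}$. The other is the *Pasch configuration*, the 3-graph formed by four alternating faces of an octahedron. Working with homomorphism counts, Cook, Dembo and Pham [8] widened the ranges to $p\gg n^{-1/(\Delta+1)}$ and $p\gg n^{-1/2}$ respectively. Cook and Nguyen [9] treated further hypergraphs, always with $p\gg n^{-1/\Delta}$. For smaller $p$, Dudek, Polcyn and Ruciński [10] determined $R(\delta)$ up to a factor $O(L)$.

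We treat the entire range $n^{-r/\Delta}\ll p\ll1$. As in [17], a *labeling* is a map $\lambda\colon V(H)\to[0,1]$ whose sum over each edge is $0$ or $1$. Its *support* is the set of edges with sum $1$. Put
$$\tau=\min\big\{\max_u\lambda(u):\ \lambda\text{ is a labeling whose support is neither empty nor all of }H\big\}.$$
Two vertices are *twins* if they lie in the same edges. Let $I(\theta)=(1+\theta)\log(1+\theta)-\theta$.

**Theorem 1.1.** *Fix $\delta>0$ and a connected $\Delta$-regular $r$-graph $H$, where $r\ge3$ and $\Delta\ge2$. Let $n^{-r/\Delta}\ll p\ll1$.*

*(a) If $p\ll n^{-1/(\tau\Delta)}$, then*
$$R(\delta)\sim\min_{0\le\theta\le\delta}\Big\{I(\theta)\,\mu+\frac{(\delta-\theta)^{r/v}}{r!}\,mL\Big\}.\tag{1}$$

*(b) If $p\gtrsim n^{-1/(\tau\Delta)}$, then $R(\delta)\sim\Psi(\delta)$, the value of the variational problem in Section 2.2. If in addition $H$ has no twins, then $R(\delta)\sim\Phi(\delta)$, the least cost of planting one fixed hypergraph.*

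*(c) There is $\delta_0=\delta_0(H)>0$ such that (1) fails whenever $\delta<\delta_0$ and $p\gg n^{-1/(\tau\Delta)}$.*

Formula (1) gives the Poisson rate $I(\delta)\mu$ when $m\ll(\log n)^{r/(v-r)}$, and it gives $\kappa\to\delta^{r/v}$ when $m\gg(\log n)^{r/(v-r)}$. It also covers the window in between.

For the hypergraphs of [17] we evaluate the rate above the threshold as well. Here $\{x\}$ denotes the fractional part of $x$.

**Theorem 1.2.** *Fix $\delta>0$ and let $n^{-r/\Delta}\ll p\ll1$.*

*(a) Let $H=K_k^{(r)}$ with $k>r\ge3$, so that $\Delta=\binom{k-1}{r-1}$. If $np^\Delta\to0$, then (1) holds. If $np^\Delta\to c\in(0,\infty)$, then*
$$\kappa\to\min_{0\le\beta\le\delta}\Big[(\delta-\beta)^{r/k}+\frac rc\Big(\lfloor c\beta/k\rfloor+\{c\beta/k\}^{\frac{r-1}{k-1}}\Big)\Big].$$
*If $np^\Delta\to\infty$, then $\kappa\to\min\{\delta^{r/k},r\delta/k\}$.*

*(b) Let $H$ be the Pasch configuration. If $p\ll n^{-1}$, then (1) holds. If $\xi>0$ solves $4\xi^{3/2}+3\xi^2=\delta$, then*
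$$\kappa\to\begin{cases}\min\{\sqrt\delta,\,3\xi\}&\text{if } n^{-1}\ll p\ll n^{-1/2},\\ \min\{\sqrt\delta,\,\sqrt{9+3\delta}-3\}&\text{if } p\gg n^{-1/2}.\end{cases}$$

The last formula in each part is that of [17]. For $K_4^{(3)}$, for example, the range $p\gg n^{-1/4}$ of [8] becomes $p\gg n^{-1}$.

The term $3\xi$ comes from planting a *2-hub*, which consists of all triples with at least two vertices in a small set. This construction is never optimal in the range of [17, 8]. For $n^{-1}\ll p\ll n^{-1/2}$ it beats the clique exactly when $\delta<16/9$.

We use the moment method of [14, 16]. The main difficulty is that the hypergraphs responsible for the tail are too numerous for a plain union bound, as already happens for bipartite graphs [1]. We locate the surplus in sets of low degree, which we call petals. We then show that petals never beat a clique below the threshold.

### 1.3. Paper organization

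Section 2 sets up the variational problem. Section 3 solves it below the threshold. Sections 4 and 5 solve it for cliques and for the Pasch configuration. Section 6 reduces the upper tail to the variational problem, and Section 7 treats densities close to the appearance threshold.

## 2. The variational problem

### 2.1. Notation

Throughout, $H$ is as in Theorem 1.1, $V=V(H)$, $p\to0$ and $m\to\infty$. We pass to subsequences freely and identify hypergraphs with their edge sets. Note that $v>r$, $n^vp^{|H|}=m^{v/r}$ and $\mu\sim m^{v/r}/|\mathrm{Aut}\,H|$. We write $(d)_t$ for the falling factorial and $\mathbb H$ for entropy.

The letter $J$ denotes a nonempty set of edges of $H$. A *$J$-embedding* into an $r$-graph $G$ on $[n]$ is an injection $V\to[n]$ sending every edge of $J$ to an edge of $G$. Let $N_J(G)$ be their number, and put
$$F(G)=\sum_J\frac{N_J(G)}{n^vp^{|J|}}.$$
Expanding $\prod_{f\in H}\big(p+(1-p)1_G(\phi(f))\big)$ and summing over injections $\phi$ gives, uniformly in $G$,
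$$\mathbb E[X\mid G\subseteq\mathbf G]=\mu+(1+o(1))F(G)\mu.\tag{2}$$

**Theorem 2.1** (Finner [12]). *Let $\mathcal J$ be a hypergraph of maximum degree at most $\Delta$, with a finite set $V_u$ attached to each vertex $u$. For functions $W_f\colon\prod_{u\in f}V_u\to[0,\infty)$,*
$$\sum_{x\in\prod_uV_u}\ \prod_{f\in\mathcal J}W_f(x_f)^{1/\Delta}\le\prod_{f\in\mathcal J}\Big(\sum W_f\Big)^{1/\Delta}\prod_u|V_u|^{1-\deg(u)/\Delta}.$$

In particular,
$$N_J(G)\le(r!|G|/m)^{|J|/\Delta}\,n^vp^{|J|}.\tag{3}$$

### 2.2. Planting and templates

The planting problem is
$$\Phi(\delta)=\min\{|G|L:\ F(G)\ge\delta\}.$$
As in [7], we refine it by an entropy term.

A *class* is a maximal set of vertices of $H$ that lie in the same edges. Every edge is a union of classes, and of at least two because $\Delta\ge2$. So the largest size $\omega$ of a class is at most $r-1$. By regularity, each class is the intersection of the $\Delta$ edges containing it. A class is *$J$-full* if all these edges are in $J$.

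**Definition 2.2.** A *template* $(G,B,\mathcal P)$ consists of:

- an $r$-graph $G$ on $[n]$;
- a set $B\subseteq[n]$ with $|B|\le n^{1/(2r\Delta)}$ that contains no edge of $G$;
- a family $\mathcal P$ of sets of size at most $\omega$, called *petals*.

We call $e\setminus B$ the *outer part* of an $r$-set $e$. An edge of $G$ *has petal $S$* if its outer part is $S\in\mathcal P$. For each $S\in\mathcal P$, the number $d_S$ of such edges is required to be at least $\Delta$.

A $J$-embedding $\phi$ into $G$ is *tame* if the following holds for each $f\in J$ whose image has a petal: there is a $J$-full class $C\subseteq f$ with $\phi(f'\setminus C)\subseteq B$ for all edges $f'\supseteq C$ of $H$. The images of these $\Delta$ edges then have the same petal, $\phi(C)\setminus B$.

The *value* of a template is the sum defining $F(G)$, with only tame embeddings counted. Its *cost* is
$$|G|L-\sum_{S\in\mathcal P}\log(n^{|S|}/m).$$
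Let $\Psi(\delta)$ be the least cost of a template of value at least $\delta$.

The discount reflects the fact that petals can be moved without destroying tame embeddings.

Put $w=|G|-\frac\Delta r\sum_{S\in\mathcal P}|S|$. Since $n^j/m\le(n^r/m)^{j/r}$ for $j\le r$, and $\Delta|\mathcal P|\le|G|$, we have
$$\text{cost}\ge wL\ge|G|L/r.\tag{4}$$
Taking $B$ and $\mathcal P$ empty shows that $\Psi\le\Phi$. Using (3) and (4) for the lower bound and a clique for the upper bound, we get
$$mL\lesssim\Psi(\delta)\le\Phi(\delta)\le\big(\delta^{r/v}/r!+o(1)\big)mL.\tag{5}$$
In particular, optimal templates have $O(m)$ edges.

**Theorem 2.3** (Reduction to the variational problem). *If $\log m\ge L^{2/3}$, then $R(\delta)\sim\Psi(\delta)$.*

**Theorem 2.4** (Solution below the threshold). *If $np^{\tau\Delta}\to0$, then $\Psi(\delta)\sim\delta^{r/v}mL/r!$.*

We now deduce most of Theorem 1.1 from these two results. First,
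$$1/(r-1)\le\tau\le1.$$
For the upper bound, use the indicator of one vertex. For the lower bound, connectivity gives an edge of the support that meets an edge outside it. This edge has a vertex labeled $0$.

If $np^{\tau\Delta}\gtrsim1$, it follows that $m\gtrsim n$, so Theorem 2.3 applies. If also $\omega=1$, every template costs at least $|G|(L-O(1))$ and has value at most $F(G)$. Hence $\Psi(\delta)\sim\Phi(\delta)$, which proves part (b).

If $\log m\ge L^{2/3}$, then $\mu\gg mL$, so the two theorems give part (a). The remaining case of (a) is proved in Section 7, and part (c) in Section 3.3.

## 3. Solution to the variational problem below the threshold

### 3.1. Negligible terms

Let $\tau_J$ be the least value of $\max\lambda$ over labelings with support $J$, or $\infty$ if there are none. The next proof follows the entropy method of Friedgut and Kahn [13].

**Lemma 3.1.** *Suppose that $\tau_J=\infty$ or $np^{\tau_J\Delta}\to0$. If $|G|=O(m)$, then $N_J(G)=o(n^vp^{|J|})$.*

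*Proof.* Suppose that $N_J(G)\gtrsim n^vp^{|J|}$ along a subsequence. Let $Y$ be a uniformly random $J$-embedding. Order $V$, and set
$$h_u=\mathbb H(Y_u\mid Y_{<u}),\qquad\lambda(u)=\frac{\log n-h_u}{\Delta L}\in\Big[0,\frac{\log n}{\Delta L}\Big].$$
We have $\sum_uh_u=\log N_J(G)$, and $\sum_{u\in f}h_u\le\mathbb H(Y_f)\le\log(r!|G|)$ for $f\in J$. So for some $\eta=O(1/L)$,
$$\lambda\ge0,\qquad\sum_{u\in f}\lambda(u)\ge1-\eta\quad(f\in J),\qquad\sum_{f\in H}\sum_{u\in f}\lambda(u)\le|J|+\eta.$$

Minimizing $\max\lambda$ under these constraints is a linear program. The parameters $\eta$ for which it is feasible form a closed half-line, on which the optimum is continuous and piecewise linear. At $\eta=0$ the feasible points are exactly the labelings with support $J$. Therefore $\tau_J\le\frac{\log n}{\Delta L}+O(1/L)$. This says that $\tau_J<\infty$ and $np^{\tau_J\Delta}\gtrsim1$, a contradiction. ∎

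### 3.2. Petals do not beat cliques

Finner's inequality gives $N_H(G)\le(r!|G|)^{v/r}$. We need to replace $|G|$ by $w$.

**Proposition 3.2.** *A template has at most $(r!\,w)^{v/r}$ tame $H$-embeddings.*

Petals of size at least two fit into an edge of $H$ in few ways, and this pays for their discount. For petals of size one the gain comes from injectivity, in the spirit of the entropy proof of Brégman's theorem [19].

**Lemma 3.3.** *Let $\Lambda_0$ be a $k$-graph with $t$ edges on an ordered vertex set $U$. Let $\Lambda$ be a $k$-graph on $[n]$ with $d$ edges. If $Y\colon U\to[n]$ is a random injection sending edges to edges, then*
$$\sum_{u\in U}\deg_{\Lambda_0}(u)\,\mathbb H(Y_u\mid Y_{<u})\le\log\big(k!^{\,t}(d)_t\big).$$

*Proof.* We induct on $|U|$. The claim is trivial if $t=0$ or $k=0$. Let $u$ be the first vertex and $s$ its degree. If $s=0$, condition on $Y_u$ and apply induction.

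Otherwise let $d'\ge s$ be the random degree of $Y_u$ in $\Lambda$. The degrees in $\Lambda$ sum to $kd$, so Gibbs' inequality gives $\mathbb H(Y_u)\le\mathbb E\log(kd/d')$.

Given $Y_u$, the rest of $Y$ sends the link of $u$ into the link of $Y_u$. It sends the other $t-s$ edges into the $d-d'$ edges that avoid $Y_u$. Applying induction to both maps, we bound the sum by
$$\mathbb E\log\Big[(kd/d')^s\cdot(k-1)!^{\,s}(d')_s\cdot k!^{\,t-s}(d-d')_{t-s}\Big].$$
Finally, $(d/d')^s(d')_s\le(d)_s$ and $(d-d')_{t-s}\le(d-s)_{t-s}$. ∎

*Proof of Proposition 3.2.* Let $g_0$ be the number of edges without a petal. Write $d_x=d_{\{x\}}$, and put
$$a=(r-1)!\sum_{\{x\}\in\mathcal P}\big((d_x)_\Delta\big)^{1/\Delta},\qquad b=r!\Big(g_0+\sum_{S\in\mathcal P,\,|S|\ge2}\big(d_S-\Delta|S|/r\big)\Big).$$
Then
$$r!\,w=b+(r-1)!\sum_{\{x\}\in\mathcal P}(rd_x-\Delta).\tag{6}$$

*Large petals.* For $f\in H$, let $A_f$ be the set of bijections from $f$ onto an edge of $G$ that either has no petal, or has a petal of size at least two lying in the image of one class.

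The edge $f$ contains at least two classes. So for $j\ge2$, at most $\binom{r-1}j=(1-j/r)\binom rj$ of its $j$-subsets lie within a class. As $d_S\ge\Delta$, we obtain $|A_f|\le b$.

*Types.* Give each tame embedding $\phi$ a type $T\in\{\star,1,0\}^V$. Set $T_u=\star$ if the images of the edges through $u$ have petal $\{\phi(u)\}$. By tameness, this holds for all these edges or for none. Otherwise set $T_u=1$ if $\phi(u)\in B$, and $T_u=0$ if not.

Define $W_f$ on $\{\star,1,0\}^f$ as follows. It equals $a$ on each pattern with one $\star$ and all other entries $1$. On a pattern without $\star$, it counts the maps in $A_f$ that send exactly the positions marked $1$ into $B$. It vanishes on the remaining patterns, which never occur. We claim that
$$\#\{\text{tame embeddings of type }T\}\le\prod_{f\in H}W_f(T_f)^{1/\Delta}.\tag{7}$$

Let $Z=\{u:T_u=\star\}$, and fix the images $x_u$ for $u\in Z$. Let $Y$ be uniform among the tame embeddings of type $T$ with these images, if there are any. Order $V\setminus Z$ and put $h_y=\mathbb H(Y_y\mid Y_{<y})$. Then
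$$\Delta\,\mathbb H(Y)=\sum_{f\in H}\ \sum_{y\in f\setminus Z}h_y.$$
An edge $f$ missing $Z$ contributes at most $\mathbb H(Y_f)\le\log W_f(T_f)$. Every other edge contains exactly one $u\in Z$. By Lemma 3.3 applied to the link of $u$, the $\Delta$ edges through $u$ together contribute at most $\log\big((r-1)!^{\,\Delta}(d_{x_u})_\Delta\big)$. Exponentiating and summing over the $x_u$ proves (7).

Let $\Sigma$ be the sum over $T$ of the right side of (7). It remains to show that $\Sigma\le(r!w)^{v/r}$.

*The case $(r,\Delta)\ne(3,2)$.* Theorem 2.1 gives $\Sigma\le(ra+b)^{v/r}$. Here $r(\Delta-1)\ge2\Delta$, so by the AM–GM inequality
$$r\big((d)_\Delta\big)^{1/\Delta}\le r\Big(d-\frac{\Delta-1}2\Big)\le rd-\Delta.$$
By (6), $ra+b\le r!w$.

*The case $(r,\Delta)=(3,2)$.* Since $(3d-2)^2-8d(d-1)=(d-2)^2$, equation (6) gives $r!w\ge2\sqrt2\,a+b$.

Form the connected cubic multigraph whose nodes are the $N=2v/3$ edges of $H$ and whose arcs are the vertices of $H$. The number $N$ is even, and $N\ge4$ because $v>3$. Order the nodes so that each one after the first has an earlier neighbor, and direct all arcs forward. There is one source. The sinks form an independent set, so there are at most $N/2$ of them. Thus at most $3N/4$ nodes are sources or sinks.

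View $\sqrt{W_f}$ as a matrix from the types of the arcs entering $f$ to the types of the arcs leaving $f$. Then $\Sigma$ is the ordered product of these matrices, each tensored with an identity. So $\Sigma$ is at most the product of their operator norms. At a source or sink, the squared norm is $\sum W_f\le3a+b$.

At any other node, after transposing if necessary, the rows are indexed by $\star,1,0$. Row $\star$ has a single nonzero entry, $\sqrt a$ in column $(1,1)$. Row $1$ vanishes in that column, because $B$ contains no edge, so these two rows are orthogonal. Rows $1$ and $0$ have squared lengths $2a+b_1$ and $b_0$, where $b_0+b_1\le b$. Hence the squared norm is at most $\max\{a,2a+b_1\}+b_0\le2a+b$.

The AM–GM inequality now gives $\Sigma\le(\frac{11}4a+b)^{N/2}$. This suffices, since $\frac{11}4<2\sqrt2$. ∎

*Proof of Theorem 2.4.* Take an optimal template. By Lemma 3.1, the sets $J\ne H$ contribute $o(1)$ to its value. So it has at least $(\delta-o(1))m^{v/r}$ tame $H$-embeddings. Proposition 3.2 gives $r!w\ge(\delta^{r/v}-o(1))m$. Now apply (4) and (5). ∎

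### 3.3. Sharpness of the threshold

*Proof of Theorem 1.1(c).* Take a labeling $\lambda$ attaining $\tau$, with support $J$. Then $\sum_u\lambda(u)=|J|/\Delta$. For fixed $t>0$, choose disjoint sets $V_u$ of sizes $\lfloor(tp^\Delta)^{\lambda(u)}n/v\rfloor$. These sizes tend to infinity.

Let $G$ be the union, over $f\in J$, of the complete $r$-partite hypergraphs with parts $(V_u)_{u\in f}$. Then $|G|\le|J|tm$ and $F(G)\ge(v^{-v}-o(1))t^{|J|/\Delta}$. Thus $\Psi(\delta)\le\Phi(\delta)\le C_H\delta^{\Delta/|J|}mL$ for large $n$.

On the other hand, the right side of (1) is asymptotic to $\delta^{r/v}mL/r!$. Since $\Delta/|J|>r/v$, part (b) shows that (1) fails for small $\delta$. ∎

## 4. Solution to the variational problem for cliques

*Proof of Theorem 1.2(a).* The clique has no twins. Suppose that a labeling has $\lambda(u)>\lambda(u')$. For each $(r-1)$-set $S$ avoiding $u$ and $u'$, the edge $S\cup\{u\}$ has sum $1$ and the edge $S\cup\{u'\}$ has sum $0$. So $\lambda$ is the indicator of $u$.

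Hence $\tau=1$, and the only nonempty supports are $H$ and the $k$ stars. By Theorem 1.1, it remains to evaluate $\Phi(\delta)$ when $c_n:=np^\Delta\to c\in(0,\infty]$.

Let $F(G)\ge\delta$ and $|G|=O(m)$. Put $q=\frac{k-1}{r-1}>1$ and $y_x=(r-1)!\deg_G(x)/n^{r-1}\le1$. Then $\sum_xy_x=O(c_n)$. By Lemma 3.1, and by Finner's inequality in each link,
$$\delta-o(1)\le\frac{N_H(G)}{m^{k/r}}+\frac k{c_n}\sum_xy_x^q.$$

Let $B=\{x:y_x\ge1/L\}$, so that $|B|=O(c_nL)=o(m^{1/r})$. We make three observations.

- The vertices outside $B$ contribute $O(L^{1-q})=o(1)$ to the last term.
- By Finner's inequality for $K_{k-1}^{(r)}$, only $O(|B|m^{(k-1)/r})=o(m^{k/r})$ embeddings of $H$ meet $B$.
- At most $|B|^2n^{r-2}=o(m)$ edges meet $B$ more than once.

Let $y=\sum_{x\in B}y_x$, and suppose that $zm/r!$ edges miss $B$. By (3) and convexity,
$$\frac{r!|G|}m=z+\frac{ry}{c_n}-o(1),\qquad\delta-o(1)\le z^{k/r}+\frac k{c_n}\big(\lfloor y\rfloor+\{y\}^q\big).$$
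Let $\beta$ be the smaller of $\delta$ and the last term. Then
$$\frac{r!|G|}m\ge(\delta-\beta)^{r/k}+\frac r{c_n}\Big(\lfloor c_n\beta/k\rfloor+\{c_n\beta/k\}^{1/q}\Big)-o(1).\tag{8}$$

Conversely, fix $\beta\in[0,\delta]$ and $\varepsilon>0$. Plant $\lfloor c_n\beta/k\rfloor$ vertices of full degree, and one further vertex whose link is complete on $\lfloor\{c_n\beta/k\}^{1/(k-1)}(n-1)\rfloor$ vertices. Add a clique on $\lceil(\delta-\beta+\varepsilon)^{1/k}m^{1/r}\rceil$ vertices. This hypergraph has $F\ge\delta+\varepsilon-o(1)$, and it matches (8) as $\varepsilon\to0$.

The right side of (8) converges uniformly in $\beta$, which settles the case $c<\infty$. For $c=\infty$ the limit is $(\delta-\beta)^{r/k}+r\beta/k$. This is concave in $\beta$, so its minimum is at an endpoint. ∎

## 5. Solution to the variational problem for the Pasch configuration

Here $r=3$, $\Delta=2$ and $m=n^3p^2$. The six vertices form three opposite pairs, and each edge takes one vertex from each pair. The two edges through a vertex cover everything except its opposite. There are no twins.

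For the sets $J$ with one, two and three edges, $\tau_J$ equals $\infty$, $1$ and $1/2$ respectively. Thus $\tau=1/2$.

*Proof of Theorem 1.2(b).* By Theorem 1.1, it remains to evaluate $\Phi(\delta)$ in the two stated ranges. Let $|G|=\rho m/6$ with $\rho=O(1)$, and write $d(x)$ for degrees in $G$.

We choose a degree threshold adaptively, as in [4, 17]. Fix a small $\eta>0$. For some $1\le i\le\lceil1/\eta\rceil$, the vertices with $\eta^{-i}m/n<d(x)\le\eta^{-i-1}m/n$ have total degree at most $3\eta|G|$. Call them *borderline*. Let $B=\{x:d(x)>\eta^{-i}m/n\}$, so that $|B|=O(\eta n)$.

Suppose that $\rho_jm/6$ edges have exactly $j$ vertices outside $B$. Then $\rho_jm/\binom3j$ ordered edges have exactly a prescribed set of $j$ coordinates outside $B$.

*The set $J=H$.* At most $4\min\{d(x),d(x')\}^2$ embeddings send a given opposite pair to $(x,x')$. If $x\in B$ and $x'\notin B$, then either $x$ is borderline or $d(x')\le\eta d(x)$. So these pairs account for $O(\eta m^2)$ embeddings.

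In all other embeddings, each opposite pair lies inside $B$ or outside $B$. By Finner's inequality there are at most $(\rho_0^2+\rho_1^2/3+\rho_2^2/3+\rho_3^2)m^2$ of them.

*Sets with two or three edges.* Consider the embeddings that send a given vertex of $J$-degree two outside $B$. They number at most $n\sum_{x\notin B}4d(x)^2=O_\eta(n^6p^4)$, which is negligible. By Finner's inequality, $O(\sqrt\eta\,n^6p^{|J|})$ embeddings send a vertex of $J$-degree one into $B$.

The same inequality bounds the remaining embeddings by $(\rho_1/3)^{3/2}n^6p^3$ when $|J|=3$, and by $(\rho_2/3)n^6p^2$ when $|J|=2$.

There are four sets $J$ with three edges and six with two. Single edges are negligible by Lemma 3.1. Therefore
$$F(G)\le\rho_0^2+\Big(4(\rho_1/3)^{3/2}+\frac{\rho_1^2}3\Big)+\Big(2\rho_2+\frac{\rho_2^2}3\Big)+\rho_3^2+O(\sqrt\eta)+o(1).$$
If $np^2\to0$, Lemma 3.1 lets us delete the term $2\rho_2$.

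The four summands are convex and vanish at zero, and $\sum_j\rho_j=\rho$. Letting $\eta\to0$, we obtain
$$F(G)\le\max\big\{\rho^2,\ \ 4(\rho/3)^{3/2}+\rho^2/3,\ \ 2\rho+\rho^2/3\big\}+o(1),$$
where the third entry is absent if $np^2\to0$.

Each entry is attained asymptotically. For the first, take a clique. For the second, when $np\to\infty$, take all triples with at least two vertices in a set of size about $\sqrt{\rho/3}\,np$. For the third, when $np^2\to\infty$, take all triples meeting a set of size about $\rho np^2/3$.

The second entry exceeds the first exactly when $\rho<4/3$, and it is then smaller than the third. Solving for $\rho$ gives both formulas. ∎

## 6. Reduction to the variational problem

### 6.1. Counting the relevant hypergraphs

Set
$$Q=\min\{L,\log m\}^2,\qquad M=Qm,\qquad D=Q^2,\qquad K=Q^{rv\Delta(\Delta+1)}.$$
Then $Q\to\infty$, $\log Q=o(L)$ and $Q=m^{o(1)}$. This subsection assumes only that $p\to0$ and $m\to\infty$.

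**Proposition 6.1.** *Fix $\gamma,\varepsilon>0$. The probability that $\mathbf G$ contains some $G_0$ with $|G_0|\le M$ and $F(G_0)\ge\gamma+\varepsilon$ is at most $\exp(-\Psi(\gamma)+o(mL))$.*

Fix such a $G_0$, and let $d(S)$ be the number of its edges containing $S$. For $f\in J$, let $i(f)$ count the vertices of $f$ that lie in no $J$-full class. Call a $J$-embedding $\phi$ into $G_0$ *balanced* if, for every $f\in J$,
$$n^{i(f)}\prod_{J\text{-full }C\subseteq f}\frac M{d(\phi(C))}\le KM.\tag{9}$$

The next lemma is a stability statement for Finner's inequality. Its proof uses the slack in the chain rule, as in [11].

**Lemma 6.2.** *All but $o(n^vp^{|J|})$ of the $J$-embeddings into $G_0$ are balanced.*

*Proof.* Fix $f\in J$. Let $Y$ be uniform on the set $\mathcal B$ of embeddings violating (9) at $f$, which we may assume is nonempty. Define $\ell$ by
$$|\mathcal B|=\exp(-\ell/\Delta)\,(r!Q)^{|J|/\Delta}n^vp^{|J|}.$$
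Take any ordering of $V$ and put $h_u=\mathbb H(Y_u\mid Y_{<u})$. The chain rule gives
$$\ell=\sum_{f'\in J}\big[\log(r!M)-\mathbb H(Y_{f'})\big]+\sum_{f'\in J}\sum_{u\in f'}\big[\mathbb H(Y_u\mid Y_{\{y\in f':y<u\}})-h_u\big]+\sum_u(\Delta-\deg_Ju)\big[\log n-h_u\big].$$
Every bracket is nonnegative. We draw three consequences.

First, if $\deg_Ju<\Delta$, placing $u$ last gives $\mathbb H(Y_u\mid Y_{V\setminus\{u\}})\ge\log n-\ell$.

Second, $\mathbb H(Y_f)\ge\log(r!M)-\ell$. For a class $C\subseteq f$ we also have $\mathbb H(Y_f\mid Y_C)\le\mathbb E\log\big(r!\,d(Y(C))\big)$. Therefore
$$\mathbb H(Y_C)\ge\mathbb E\log\frac M{d(Y(C))}-\ell.$$

Third, let $C\subseteq f'\in J$ and $U\subseteq V\setminus C$. Placing $U$ first and $C$ next gives
$$\mathbb H(Y_C\mid Y_{U\cap f'})-\mathbb H(Y_C\mid Y_U)\le\ell.$$
If $C$ is $J$-full, start from $U=V\setminus C$ and apply this with the $\Delta$ edges through $C$ in turn. Their intersection is $C$, so $\mathbb H(Y_C\mid Y_{V\setminus C})\ge\mathbb H(Y_C)-\Delta\ell$.

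Now split $f$ into its $J$-full classes and its remaining vertices. The chain rule, the three bounds and the failure of (9) give
$$\log(r!M)\ge\mathbb H(Y_f)\ge\log(KM)-r(\Delta+1)\ell.$$
Thus $\exp(-\ell/\Delta)=O(Q^{-v})$. This suffices, since $|J|/\Delta\le v/r$. ∎

*Proof of Proposition 6.1.* We extract a template from $G_0$ and then count the possible outcomes.

*A fingerprint.* For $1\le|S|\le r$, put $g(S)=\lfloor d(S)/D\rfloor$. Then $2Dg(S)\ge d(S)$ whenever $d(S)\ge D$. The function $g$ is defined on at most $n^r$ sets, and its sum is at most $s=\lfloor2^rm/Q\rfloor$. So the number of possible functions $g$ is at most
$$\binom{n^r+s}{s}=\exp\big(O(mL/Q)\big)=\exp(o(mL)).$$

The following three objects depend only on $g$.

1. Let $B=\{x:2Dg(\{x\})\ge M/(KD)\}$. Then $|B|=O(KD)$. Since $M/(KD)\ge D$, the set $B$ contains every vertex of degree at least $M/(KD)$.

2. Let $\mathcal C$ be the family of $r$-sets having a partition $S_0\cup S_1\cup\dots\cup S_t$, in which only $S_0$ may be empty, with
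$$n^{-|S_0|}\prod_{j=1}^t\frac{2Dg(S_j)}M\ge\frac1{KM}.$$
The left side sums to $O(1)$ over all tuples $(S_0,\dots,S_t)$. Hence $|\mathcal C|=O(KM)$.

3. Let $\mathcal D$ be the family of $r$-sets with the same outer part as some member of $\mathcal C$. Then $|\mathcal D|\le(|B|+1)^r|\mathcal C|\le mQ^{O(1)}$.

*The template.* Call a $J$-embedding *good* if it is balanced and sends no edge of $J$ inside $B$. By Finner's inequality, the second condition excludes
$$O\big((|B|^r/m)^{1/\Delta}Q^{v/r}\big)\,n^vp^{|J|}=o(n^vp^{|J|})$$
embeddings. Let $G\subseteq G_0$ consist of the edges $\phi(f)$, over all $J$, all good $J$-embeddings $\phi$ and all $f\in J$. Let $\mathcal P$ be the family of outer parts of the edges in $G\setminus\mathcal D$. Membership in $\mathcal D$ depends only on the outer part, so the edges with a petal are exactly those of $G\setminus\mathcal D$.

Suppose that $\phi$ is good, $f\in J$ and $\phi(f)\notin\mathcal D$. Some $J$-full class $C\subseteq f$ has $d(\phi(C))<D$, since otherwise (9) would put $\phi(f)$ in $\mathcal C$.

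Apply (9) to any edge $f'\supseteq C$. The factors other than that of $C$ are each at least $1$, and their product is less than $KD<n$. So $i(f')=0$, and every other class $C'\subseteq f'$ has $d(\phi(C'))\ge M/(KD)$. This gives $\phi(f'\setminus C)\subseteq B$.

Consequently each petal has size at most $\omega$ and is the outer part of at least $\Delta$ edges of $G$. Thus $(G,B,\mathcal P)$ is a template in which all good embeddings are tame. By Lemma 6.2 its value is at least $\gamma$ for large $n$, so its cost is at least $\Psi(\gamma)$.

*The union bound.* Fix $t=|G|$ and the number $k_j$ of petals of each size $j$. There are at most $(M+1)^r$ choices, and they determine the cost.

Once $g$ and $\mathcal P$ are known, $G$ lies in a known family of at most $|\mathcal D|+M(|B|+1)^r\le mQ^{O(1)}$ sets. We use the bound $\binom Nk\le\exp(m)(N/m)^k$, both for the petals and for the edges. The number of possible hypergraphs $G$ is then at most
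$$\exp(o(mL))\,Q^{O(t)}\prod_j(n^j/m)^{k_j}.$$
Each is present with probability $p^t$. So the probability that one of them is present is at most $\exp(-\text{cost}+o(tL)+o(mL))$. By (4), $tL\le r\cdot\text{cost}$. Together with (5), this proves the proposition. ∎

### 6.2. Planting with movable petals

**Proposition 6.3.** *Suppose that $\log m\ge L^{2/3}$. For fixed $\gamma,\varepsilon>0$,*
$$R(\gamma+\varepsilon)\le\Psi(\gamma)+\big((2\varepsilon)^{r/v}+o(1)\big)mL.$$

*Proof.* Take a template attaining $\Psi(\gamma)$, and remove from $\mathcal P$ the petals with $n^{|S|}\le mL$. The value does not decrease, and the cost rises by $O(m\log L)$ at most.

For each outer part $S$ of an edge of $G$, define a map $\sigma_S$. If $S\in\mathcal P$, it is an independent uniformly random injection $S\to[n]\setminus B$. Otherwise it is the identity. Form $G'$ by replacing the outer part $S$ of each edge with $\sigma_S(S)$.

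Say that $S$ *clashes* if $\sigma_S(S)=\sigma_{S'}(S')$ for another outer part $S'$. This is impossible unless $n^{|S|}>mL$. In that case it has probability $O(|G|/n^{|S|})=O(1/L)$.

Given a tame $J$-embedding $\phi$, obtain $\phi'$ by applying $\sigma_S$ on the outer part $S$ of each $\phi(f)$, $f\in J$. This is consistent: if one edge moves a vertex $u$, tameness shows that all edges through $u$ have the same petal.

With probability $1-o(1)$, the map $\phi'$ is injective and none of these outer parts clashes. Distinct maps $\phi$ with these two properties give distinct $J$-embeddings $\phi'$ into $G'$. Therefore $\mathbb EF(G')\ge\gamma-o(1)$.

Let $G''$ be a clique on an independent uniformly random set of $\lceil(2\varepsilon)^{1/v}m^{1/r}\rceil$ vertices. It contains $(2\varepsilon+o(1))\mu$ copies of $H$. Since $G'$ has density $o(1)$, the expected fraction of them lying in $G'$ is $o(1)$. When $G''$ is planted on top of $G'$, each of the other copies raises the conditional expectation of $X$ by at least $1-p$.

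Let $\nu$ be the law of $\mathbf G\cup G'\cup G''$. By (2), $\mathbb E_\nu X\ge(1+\gamma+2\varepsilon-o(1))\mu$. Since $X\le\mu p^{-|H|}$ always,
$$\nu\big(X\ge(1+\gamma+\varepsilon)\mu\big)\ge\varepsilon p^{|H|}/2.\tag{10}$$

For an $r$-graph $\Gamma$, let $Z(\Gamma)$ count the nonempty sets that are the outer part of at least $\Delta$ of its edges. Such sets have size less than $r$. The variable $Z(\mathbf G)$ is a sum of independent indicators, with mean $O(n^{r-1}(|B|^rp)^\Delta)=O(m/\sqrt n)$. By Chernoff's bound, it exceeds $m$ with probability at most $\exp(-m)=o(p^{|H|})$.

Adding $G'\cup G''$ raises $Z$ by $O(m)$. So for a suitable constant $C$, we may impose $Z\le Cm$ in (10) and lose at most half of the bound.

If $G'\subseteq\Gamma$, then $\sigma_S(S)$ is counted by $Z(\Gamma)$ for every petal $S$. Hence, when $Z(\Gamma)\le Cm$,
$$\frac{\nu(\Gamma)}{\mathbb P(\mathbf G=\Gamma)}\le p^{-|G|-|G''|}\prod_{S\in\mathcal P}\frac{Cm}{\binom{n-|B|}{|S|}}\le\exp\big(\Psi(\gamma)+|G''|L+o(mL)\big).$$
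Combining this with (10) proves the proposition. ∎

### 6.3. Proof of Theorem 2.3

We first apply the moment argument of [14, 16]. Fix $\gamma,\varepsilon>0$ and put $t=\lfloor M/|H|\rfloor$. Since $Q\ge L^{4/3}$, we have $t\gg mL$. Let $\mathcal E$ be the event that every $G_0\subseteq\mathbf G$ with at most $M$ edges has $F(G_0)<\gamma+\varepsilon/2$.

The variable $X^t1_{\mathcal E}$ is at most the number of sequences of $t$ copies of $H$ in $\mathbf G$ whose partial unions all have $F<\gamma+\varepsilon/2$. Take expectations and sum over the last copy repeatedly, using (2). This gives
$$\mathbb E[X^t1_{\mathcal E}]\le\big((1+\gamma+2\varepsilon/3)\mu\big)^t.$$
By Markov's inequality, the event $\mathcal E\cap\{X\ge(1+\gamma+\varepsilon)\mu\}$ has probability $\exp(-\Omega(t))$. Proposition 6.1 bounds the probability that $\mathcal E$ fails. Hence
$$R(\gamma+\varepsilon)\ge\Psi(\gamma)-o(mL).\tag{11}$$

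Now fix $0<\varepsilon<\delta$. By (11) and Proposition 6.3, each inequality in the chain
$$\Psi(\delta)\le R(\delta+\varepsilon)\le\Psi(\delta-\varepsilon)\le R(\delta)\le\Psi(\delta-\varepsilon)\le\Psi(\delta)$$
holds up to an additive error of $\big((4\varepsilon)^{r/v}+o(1)\big)mL$. Let $\varepsilon\to0$ and use (5). ∎

## 7. Near the appearance threshold

It remains to prove Theorem 1.1(a) when $\log m<L^{2/3}$. In this range $m=n^{o(1)}$ and $p=n^{-r/\Delta+o(1)}$.

Denote the right side of (1) by $R_*(\delta)$. It has order $\min\{\mu,mL\}$. Since $I(\theta)/\theta^2$ is decreasing,
$$R_*(t\delta)\ge t^2R_*(\delta)\qquad(0<t\le1).\tag{12}$$

### 7.1. Upper bound on the probability

We separate disjoint copies from overlapping ones. Related ideas for graphs appear in [2, 7].

Let $X_1$ count the copies of $H$ that share no vertex with another copy. Let $X_2=X-X_1$, and let $U$ be the union of the copies counted by $X_2$.

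Each component of $U$ can be built from a sequence of $t\ge2$ copies, each of which meets the union of its predecessors without being contained in it. As $H$ is connected, each copy after the first adds a new edge at an old vertex. New vertices get degree exactly $\Delta$. So $\sum_x(\deg x-\Delta)\ge t-1\ge t/2$, where the sum is over the component. Consequently, a vertex-disjoint union of hypergraphs built in this way, with $a$ edges and $b$ vertices in total, satisfies
$$a-\Delta b/r\ge a/(2r|H|).\tag{13}$$

If $|U|>M$, stopping the construction early gives a subgraph satisfying (13) with $M-2|H|\le a\le M$. For given $a$ and $b\le ra$, the expected number of such subgraphs is at most
$$b^{ra}n^bp^a=b^{ra}m^{b/r}p^{a-\Delta b/r}\le\exp(o(aL))\,p^{a/(2r|H|)}.$$
Thus $\mathbb P(|U|>M)\le\exp(-\Omega(QmL))$, which is negligible.

Let $Z$ be the largest number of edge-disjoint copies of $H$ in $\mathbf G$. Then $\mathbb E\binom Zs\le\mu^s/s!$ for all $s$, so $\mathbb E(1+\theta)^Z\le\exp(\theta\mu)$. Markov's inequality gives Janson's bound [15]:
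$$\mathbb P\big(Z\ge(1+\theta)\mu\big)\le\exp(-I(\theta)\mu).$$

Fix a small $\varepsilon>0$ with $\delta/\varepsilon$ an integer, and suppose that $X\ge(1+\delta)\mu$. Rounding $X_2/\mu$, we find multiples $\theta,\gamma\in[0,\delta]$ of $\varepsilon$ such that:

- $\theta+\gamma\ge\delta-3\varepsilon$;
- either $\theta=0$ or $X_1\ge(1+\theta)\mu$;
- either $\gamma=0$ or $X_2\ge(\gamma+2\varepsilon)\mu$.

If $\gamma>0$ and $|U|\le M$, then $U$ witnesses the event of Proposition 6.1. It is edge-disjoint from the copies counted by $X_1$.

By the van den Berg–Kesten inequality [3], two increasing events have disjoint witnesses with probability at most the product of their probabilities. Combine this with Proposition 6.1 and Theorem 2.4. Each pair $(\theta,\gamma)$ contributes at most
$$\exp\big(-I(\theta)\mu-(1-o(1))\gamma^{r/v}mL/r!\big)\le\exp\big(-(1-o(1))R_*(\delta-3\varepsilon)\big).$$
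There are boundedly many pairs. Letting $\varepsilon\to0$ and using (12), we get $R(\delta)\ge(1-o(1))R_*(\delta)$.

### 7.2. Lower bound on the probability

If $\mu\ll mL$, then $R_*(\delta)\sim I(\delta)\mu$. In this case take $\theta=\delta$ and $s=0$.

If $\mu\gtrsim mL$, then $R_*(\delta)\asymp mL$. In this case let $\theta$ attain the minimum in (1), and put $s=\lceil(\delta-\theta)^{1/v}m^{1/r}\rceil+v$.

In either case, a clique on $[s]$ contains at least $(\delta-\theta)\mu$ copies of $H$, and
$$I(\theta)\mu+\binom srL\sim R_*(\delta).$$
Put $a=\lceil(1+\theta)\mu\rceil=n^{o(1)}$. By independence, it suffices to show that the other $n-s$ vertices span exactly $a$ copies with probability at least
$$(1-o(1))\exp(-\mu)\,\mu^a/a!=\exp\big(-I(\theta)\mu-O(\log\mu)\big).\tag{14}$$

The expected number of families of $a$ vertex-disjoint copies on these vertices is $(1-o(1))\mu^a/a!$. Condition on the presence of one such family, with union $A$. Since $H$ is connected, $A$ contains no other copy.

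The expected number of copies edge-disjoint from $A$ is at most $\mu$. Every other copy meets $A$ in the image of a proper subset $J\subsetneq H$. If $J$ covers $j$ vertices, then $\Delta j-r|J|\ge1$ by connectivity. So the expected number of such copies is
$$O\big(a^jn^{v-j}p^{|H|-|J|}\big)=O\big(a^jm^{(v-j)/r}p^{(\Delta j-r|J|)/r}\big)=o(1).$$

By Harris's inequality, decreasing events are positively correlated. Hence no further copy appears with conditional probability at least $\exp\big(-(\mu+o(1))/(1-p)\big)=(1-o(1))\exp(-\mu)$. The resulting events are disjoint for different families, so summing gives (14). This completes the proof of Theorem 1.1. ∎

### 7.3. Remarks on general hypergraphs

Above the threshold we have evaluated $\Psi$ only for the hypergraphs of Theorem 1.2. For the Pasch configuration with $p\asymp n^{-1}$ or $p\asymp n^{-1/2}$, Theorem 1.1(b) gives $R(\delta)\sim\Phi(\delta)$, but we have no closed formula. We do not know whether $\Psi$ can be asymptotically smaller than $\Phi$ for a connected regular hypergraph with twins. Irregular hypergraphs are not treated here, and the examples in [7] show that even the order of their rate can behave differently.
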